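```latex
\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,url,times,theorem}

\newcommand{\norm}[1]{\ensuremath{\| #1 \|}}
\newcommand{\refeqn}[1]{(\ref{eqn:#1})}
\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\newcommand{\SE}{\ensuremath{\mathsf{SE(3)}}}
\newcommand{\Ree}{\ensuremath{\mathbb{R}}}
\newcommand{\Sph}{\ensuremath{\mathsf{S}}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\E}{\mathcal{E}}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}

\title{\LARGE \bf
Geometric Adaptive Control for a Quadrotor UAV\\
with Rate- and Input-Dependent Wind Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle \thispagestyle{empty} \pagestyle{empty}

\begin{abstract}
This paper constructs a geometric adaptive controller for a quadrotor whose unknown disturbances depend on time, on the full state, and on the control inputs. The disturbances are assumed bounded, with the force below a margin that equals the weight in hover. The tracking errors then fall below a prescribed level from every initial state. Suppose further that the disturbances have H\"older smoothness of a non-integer order $s>2$, and that the main part of the force and the moment are contractions in the thrust vector and in the control moment, respectively. Then the attitude errors converge to zero, and the ultimate position error is $O((\eta_1+\sqrt{\eta_2})^{s+2})$, where $\eta_1$ and $\eta_2$ measure the dependence of the force on the angular velocity and on the control moment. The controller knows neither number. When they are small, no deterministic causal controller attains a better order at hover while keeping the angular velocity and the inputs in a fixed bounded set. The upper bound is applied to a rotor model with inflow and blade flapping, for small aerodynamic coefficients and sufficient rotor authority.
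\end{abstract}

\section{Introduction}

Quadrotor unmanned aerial vehicles (UAVs) are expected to hold a position or follow a path accurately in outdoor missions. Wind makes this difficult for two reasons. The load it produces is unknown, and the load reacts to whatever the controller does to cancel it.

The second effect is visible in standard rotor models~\cite{Hoffmann,Padfield}. Relative wind changes the thrust produced at a given rotor speed, and it tilts the thrust through blade flapping. The relative wind in turn depends on the attitude and on the angular velocity. So the disturbance force is a function of the rotational state and of the inputs.

Many controllers extend the geometric design of~\cite{LLM10} to reject disturbances. In~\cite{LLM13}, bounded disturbances lead to ultimately bounded errors, and in~\cite{Goodarzi}, parametric uncertainties are compensated adaptively. Error bounds for learned and $\mathcal{L}_1$ compensation are given in~\cite{NeuralFly,L1Quad}. In~\cite{Martins}, robust global tracking is achieved for the nominal model by saturated hybrid feedback. Bisheban and Lee~\cite{BL18,BL19} add two neural networks and show ultimate boundedness for initial attitude errors below $90^\circ$. Their analysis represents the disturbance force by a function of the position and the velocity, plus a bounded remainder. Their aerodynamic model is treated by simulation.

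Forces generated by the control moment have been studied separately, as they can make the vehicle non-minimum phase. In~\cite{HSM}, neglecting a coupling of size $\eta$ gives a tracking error of order $\eta$. In~\cite{MDP}, exact tracking is obtained by inverting a known model, and in~\cite{Orelli}, the stability of geometric control under such forces is analyzed. Unstable zeros are known to limit linear tracking and disturbance rejection~\cite{QiuDavison,ShimJo}. Higher-order sliding modes reject smooth disturbances exactly when the relative degree is known, and their accuracy follows power laws under noise and fast actuators~\cite{Levant,LevantFridman}. To our knowledge, the best accuracy attainable by a quadrotor has not been determined when both the gust and the coupling are unknown.

This paper determines that accuracy up to a constant factor, for smooth bounded disturbances with a thrust margin, under contraction conditions, and within a fixed flight envelope. The difficulty is a loss of derivatives. The thrust direction follows the disturbance estimate, so the angular velocity and the control moment contain its first two derivatives, and these return to the disturbance. We use a network whose hidden units act on successively shorter time scales. Its adaptive law keeps the estimate smooth whatever the disturbance is, and it eventually activates every scale longer than a constant times $\eta_1+\sqrt{\eta_2}$.

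Several ingredients are borrowed. The attitude construction is from~\cite{LLM10}, and the filter bank is a one-sided reproducing formula of the type in~\cite{Rychkov}. Comparing each scale with a threshold is inspired by wavelet shrinkage~\cite{DJ}, although here the large coefficients are discarded. The exponents follow the homogeneous scaling of~\cite{Levant,LevantFridman}, and the lower bound adapts the classical evaluation at an unstable zero.

In summary, Proposition~1 of~\cite{BL18} is extended to all initial states and to fully coupled, time-varying disturbances, under an explicit thrust margin. For smooth disturbances of the form considered there, ultimate boundedness is replaced by convergence to zero. For coupled ones, we give upper and lower bounds of the same order. The results are theoretical, and they assume noise-free state measurements.

\section{Quadrotor Dynamics in Wind}

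\subsection{Equations of Motion}

Let $(R,x)\in\SE$ be the attitude and the position, let $v$ be the inertial velocity, and let $\Omega$ be the angular velocity in the body-fixed frame. The third axes point downward. With the mass $m$ and the inertia matrix $J$,
\begin{gather}
\dot x=v,\qquad m\dot v=mge_3-fRe_3-\Delta_1,\label{eqn:trans}\\
\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M-\Delta_2.\label{eqn:rot}
\end{gather}
The inputs are the commanded thrust $f\in\Ree$ and moment $M\in\Ree^3$. The disturbances $\Delta_1,\Delta_2\in\Ree^3$ are unknown functions of $(t,x,v,R,f,\Omega,M)$, measurable in $t$ and continuous in the other arguments.

For a non-integer $r>0$, the H\"older norm $\norm{p}_r$ is the largest of the suprema of the derivatives of $p$ of orders $0,\ldots,\lfloor r\rfloor$, and of the H\"older seminorm with exponent $r-\lfloor r\rfloor$ of the highest ones. Functions of $R$ are regarded as defined on $\Ree^{3\times3}$.

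\begin{table}\centering
\caption{Notations}
\begin{tabular}{cc}\hline
Symbol & Meaning\\\hline
$\hat{\ }$, $\vee$ & the map given by $\hat a b=a\times b$, and its inverse\\
$\norm{\cdot}$ & Euclidean norm, or induced matrix norm\\
$\norm{\cdot}_r$ & H\"older norm of order $r$\\
$*$, $K^{*j}$ & convolution in time, and convolution power\\
$(a)_+$ & $\max\{a,0\}$\\
$\sat(a)$ & $a/\sqrt{1+\norm{a}^2}$\\
$\limsup$ & upper limit as $t\rightarrow\infty$\\\hline
\end{tabular}
\end{table}

\subsection{Aerodynamic Coupling}\label{sec:wind}

The motivating example is the model of~\cite{BL18}. The rotors are located at $r_j=[\pm d_h,0,d_v]^T$ and $[0,\pm d_h,d_v]^T$, numbered consecutively around the frame. For a wind velocity $v_w$, the relative wind at the $j$-th rotor is
\begin{gather}
u_j=R^T(v_w-v)+\hat\Omega r_j,\label{eqn:uj}
\end{gather}
and $u_j^\perp$ denotes its part normal to $e_3$. For the rotor speed $\omega_j$ and the radius $r_p$, put $\mu_{x_j}=\norm{u_j^\perp}/(r_p\omega_j)$ and $\mu_{z_j}=e_3^Tu_j/(r_p\omega_j)$. The thrust $T_j$, the torque $Q_j$ and the inflow ratio $\iota_j$ satisfy
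\begin{align}
T_j&=c_p(r_p\omega_j)^2C_{T_j},\quad Q_j=c_pr_p(r_p\omega_j)^2C_{Q_j},\nonumber\\
C_{T_j}&=c_s\big[\theta_0(\tfrac13+\tfrac12\mu_{x_j}^2)-\tfrac12(\iota_j+\mu_{z_j})\big]\nonumber\\
&=2\iota_j\sqrt{\mu_{x_j}^2+(\iota_j+\mu_{z_j})^2},\label{eqn:inflow}\\
C_{Q_j}&=C_{T_j}(\iota_j+\mu_{z_j})+c_q(1+3\mu_{x_j}^2),\nonumber
\end{align}
where $c_p,c_s,c_q,\theta_0>0$. We take the branch of \refeqn{inflow} through the positive root at zero relative wind. Flapping turns the thrust direction to
\begin{gather}
q_j=-\cos\alpha_j\,e_3-\sin\alpha_j\frac{u_j^\perp}{\norm{u_j^\perp}},\quad \alpha_j=C_\alpha\norm{u_j^\perp}.\label{eqn:flap}
\end{gather}
The resultant force and moment are
\begin{gather}
mge_3-C_d\norm{v-v_w}(v-v_w)+R\textstyle\sum_jT_jq_j,\label{eqn:Ue}\\
\textstyle\sum_j\big(r_j\times T_jq_j+(-1)^{j+1}Q_jq_j\big).\label{eqn:Me}
\end{gather}
The blade stiffness of~\cite{BL18} is set to zero here.

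The rotor speeds are selected so that they would produce $(f,M)$ at zero relative wind. The thrusts in that condition are called nominal, and they are linear in $(f,M)$. Let $C_{TQ}$ be the nominal ratio $Q_j/T_j$, and let $V_t$ be the tip speed with nominal thrust $mg/4$. Comparing \refeqn{Ue}--\refeqn{Me} with \refeqn{trans}--\refeqn{rot} defines $\Delta_1$ and $\Delta_2$. Both depend on $R$, $\Omega$, $f$ and $M$.

\section{Geometric Adaptive Controller}

\subsection{Disturbance Model}

The position command $x_d(t)\in\Ree^3$ and the heading command $b_{1d}(t)\in\Sph^2$ are smooth, and they are bounded along with each of their derivatives. Put $F_d=mge_3-m\ddot x_d$. For $F\times b\neq0$, the attitude with the thrust vector $F$ and the heading $b$ is
\begin{gather*}
\mathcal{R}(F,b)=[b_2\times b_3,\,b_2,\,b_3],\\
b_2=\frac{F\times b}{\norm{F\times b}},\qquad b_3=\frac{F}{\norm{F}}.
\end{gather*}
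The known constants are $D_1,D_2,f_0,L>0$, $\kappa\in(0,1)$, and a non-integer $s>2$.

\begin{assum}\label{as:1}
The disturbances satisfy $\norm{\Delta_i}\leq D_i$, and
\begin{gather}
\norm{F_d\times b_{1d}}\geq D_1+5f_0\quad\text{for all }t.\label{eqn:margin}
\end{gather}
\end{assum}

For hovering with a horizontal heading, such an $f_0$ exists whenever $D_1<mg$.

\begin{assum}\label{as:2}
With $X=(t,x,v,R,f)$,
\begin{align}
\Delta_1&=\varphi_1(X)+p_1(X,\Omega)+p_2(X,\Omega,M)+w_1(t),\\
\Delta_2&=\varphi_2(X,\Omega,M)+w_2(t),
\end{align}
where $\norm{p_j}_s\leq\eta_j\leq L$, $\norm{w_i}\leq\delta$, $\norm{\varphi_2}_s\leq L$, and $\norm{\partial\varphi_2/\partial M}\leq\kappa$. The function $\varphi_1$ is $L$-Lipschitz in $(x,v,R)$. For $\norm{a}\leq D_1+4f_0$, the function
\begin{gather*}
\Phi(t,a)=\varphi_1\big(t,x_d,\dot x_d,\mathcal{R}(F_d-a,b_{1d}),\norm{F_d-a}\big)
\end{gather*}
satisfies $\norm{\Phi}\leq D_1$, $\norm{\Phi}_s\leq L$, and $\norm{\partial\Phi/\partial a}\leq\kappa$.
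\end{assum}

The two conditions with $\kappa$ say that $\varphi_1$ and $\varphi_2$ cannot undo the whole of a change in the thrust vector or in the moment. The numbers $\eta_1,\eta_2,\delta\geq0$ are unknown. Disturbances $\Delta_1(x,v)$ and $\Delta_2(R,\Omega)$ as in~\cite{BL18} have $\eta_1=\eta_2=\delta=0$, provided that their norms of order $s$ are finite.

\subsection{Tracking Controller}

The tracking errors are those of~\cite{LLM10,BL18},
\begin{gather*}
e_x=x-x_d,\qquad e_v=v-\dot x_d,\\
e_R=\tfrac12(R_c^TR-R^TR_c)^\vee,\qquad e_\Omega=\Omega-R^TR_c\Omega_c,
\end{gather*}
where $R_c$ is the computed attitude and $\Omega_c=(R_c^T\dot R_c)^\vee$. Write $R_c^TR=\exp\hat\xi$. It will be shown that $\norm{\xi}<1$ at all times. Then $\dot\xi=\Gamma e_\Omega$, where
\begin{gather*}
\Gamma(\xi)=I+\frac12\hat\xi+\Big(1-\frac{\norm{\xi}}{2}\cot\frac{\norm{\xi}}{2}\Big)\frac{\hat\xi^2}{\norm{\xi}^2}
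\end{gather*}
is smooth and invertible.

Two networks, defined in Section~\ref{sec:net}, supply estimates $\bar d_i$ and offsets $y_i$. The index $i=1$ is for the position and $i=2$ is for the attitude. Let
\begin{gather}
\zeta_1=e_x+y_1/m,\qquad \zeta_2=\xi+J^{-1}y_2.\label{eqn:zeta}
\end{gather}
For positive gains $k_x,k_v,k_R,k_\Omega$ with $k_x+k_v\leq f_0$, the control inputs are
\begin{align}
F&=F_d+k_x\sat(\zeta_1)+k_v\sat(\dot\zeta_1)-\bar d_1,\label{eqn:F}\\
f&=\norm{F},\qquad R_c=\mathcal{R}(F,b_{1d})P(t),\label{eqn:f}\\
M&=\Omega\times J\Omega-J(\hat\Omega R^TR_c\Omega_c-R^TR_c\dot\Omega_c)\nonumber\\
&\quad+J\Gamma^{-1}(J^{-1}\bar d_2-\dot\Gamma e_\Omega-k_R\zeta_2-k_\Omega\dot\zeta_2).\label{eqn:M}
\end{align}
The factor $P(t)=\exp(\chi(t)\hat\pi_1)\exp(t\chi(t)\hat\pi_2)$ absorbs the initial attitude error. Here $\chi$ is smooth, equal to one near $t=0$, and zero for $t\geq1$. The vectors $\pi_1,\pi_2$ are chosen with $\norm{\pi_1}\leq\pi$ so that $R_c(0)=R(0)$ and $\Omega_c(0)=\Omega(0)$.

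The signals to be estimated are
\begin{gather}
d_1=\Delta_1+f(R-R_c)e_3,\qquad d_2=J\Gamma J^{-1}\Delta_2,\label{eqn:d}
\end{gather}
extended by zero to $t<0$. Substitution into \refeqn{trans}--\refeqn{rot} gives
\begin{gather}
m\dot e_v=F_d-fR_ce_3-d_1,\label{eqn:evdot}\\
\ddot\xi=J^{-1}(\bar d_2-d_2)-k_R\zeta_2-k_\Omega\dot\zeta_2.\label{eqn:xiddot}
\end{gather}
Thus $\int_0^td_i$ is known from the measured state. All convolutions below follow from it by integration by parts, so no acceleration is measured. The derivatives of $\zeta_1$ needed for $\Omega_c$ and $\dot\Omega_c$ are obtained from \refeqn{zeta1} in the Appendix, which contains no unknown term.

\subsection{Adaptive Network Structure}\label{sec:net}

Fix a smooth kernel $K$ with compact support in $(0,1)$ such that
\begin{gather}
\int K\,dt=1,\qquad\int t^jK\,dt=0\quad(1\leq j\leq\lfloor s\rfloor).\label{eqn:moments}
\end{gather}
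We also require that $g_K=\int|3K^{*2}-2K^{*3}|\,dt$ satisfies
\begin{gather}
\kappa g_K<1,\qquad g_K(D_1+f_0)\leq D_1+2f_0.\label{eqn:gK}
\end{gather}
Such a kernel is constructed in Appendix~\ref{app:id}.

The index $i$ is dropped in this section. A network has a non-integer exponent $r\in(0,s]$, a time scale $h\leq1/3$, a level $B\geq1$, and a ratio $\lambda\geq2$ with $\lambda^r\geq2$. For $n=0,1,\ldots$, define $h_n=h\lambda^{-n}$, $a_n=Bh_n^r$, $K_n(t)=K(t/h_n)/h_n$, and
\begin{align*}
G_n&=3K_n^{*2}-2K_n^{*3},\qquad S_n=K_{n+1}-K_n,\\
A_n&=3(K_n+K_{n+1})\\
&\quad-2(K_n^{*2}+K_n*K_{n+1}+K_{n+1}^{*2}).
\end{align*}
Factoring the differences of squares and cubes gives
\begin{gather}
G_{n+1}-G_n=S_n*A_n.\label{eqn:tele}
\end{gather}

The $n$-th hidden unit receives $z_n=A_n*d$. A time at which $\norm{z_n}\geq a_n$ is called a \emph{reset} of this unit. Let $\tau_n(t)$ be the largest among $n$ and the resets up to time $t$. The adaptive law for the output weight is
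\begin{gather}
W_n(t)=\min\{1,(t-\tau_n(t)-1)_+\}.\label{eqn:W}
\end{gather}
So a weight drops to zero at a reset, waits for one time unit, and then rises at unit rate. In particular, $\norm{W_nz_n}\leq a_n$ always. The outputs are
\begin{align}
\bar d&=G_0*d+\textstyle\sum_nS_n*(W_nz_n),\label{eqn:dbar}\\
y&=H_0*d-\textstyle\sum_nU_n*(W_nz_n),\label{eqn:y}
\end{align}
where the causal kernels $H_n$ and $U_n$ are given for $t\geq0$ by
\begin{align*}
H_n(t)&=t-\textstyle\int_0^t(t-t')G_n(t')\,dt',\\
U_n(t)&=\textstyle\int_0^t(t-t')S_n(t')\,dt'.
\end{align*}
By \refeqn{moments}, they are supported in $[0,3h_n]$ and $[0,h_n]$, respectively. The sums are finite at each time, since $W_n=0$ for $t\leq n+1$. The position network uses $r=s$, and the attitude network uses $r=\min\{s-2,1/2\}$.

\subsection{Stability and Optimality}

The main result is the following.

\begin{prop}\label{prop:1}
Given the commands, the known constants and $\varepsilon>0$, the parameters $(\lambda,B,h)$ of the two networks can be chosen so that \refeqn{F}--\refeqn{M} has the following properties for every initial state.

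(i) Under Assumption~\ref{as:1}, solutions exist for all $t\geq0$, the inputs are continuous, and $f\geq f_0$. The state and the inputs have bounds that are independent of the disturbances, and uniform over compact sets of initial states. Also,
\begin{gather}
\limsup\,(\norm{e_x}+\norm{e_v}+\norm{e_R}+\norm{e_\Omega})\leq\varepsilon,\label{eqn:uub}\\
\limsup\,\max\{f,\norm{\Omega},\norm{M}\}<\Lambda_0,\label{eqn:env}
\end{gather}
where $\Lambda_0$ does not depend on the initial state either.

(ii) Under Assumptions~\ref{as:1} and~\ref{as:2}, let $\rho=\eta_1+\sqrt{\eta_2}+\delta^{1/s}$. Then
\begin{gather}
\limsup\norm{e_x}\leq C\rho^{s+2},\quad\limsup\norm{e_v}\leq C\rho^{s+1},\label{eqn:rate}\\
\limsup\norm{\bar d_1-\Delta_1}\leq C\rho^s,\label{eqn:rated}\\
\limsup\,(\norm{e_R}+\norm{e_\Omega}+\norm{\bar d_2-\Delta_2})\leq C\delta,\label{eqn:rateR}
\end{gather}
where $C$ is independent of the initial state and of $\eta_1,\eta_2,\delta$. In particular, all of these errors converge to zero if $\rho=0$.
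\end{prop}

\begin{proof}
See Appendices~\ref{app:id}--\ref{app:main}.
\end{proof}

Part (i) is a global version of the tracking statement of~\cite{BL18}. There, the desired force is assumed to stay nonzero and not parallel to the heading along the closed-loop flight. The margin \refeqn{margin} is a restriction that is not made there, but it can be checked in advance, and these properties follow from it. The estimation errors in \refeqn{rated}--\refeqn{rateR} take the place of the weight errors of~\cite{BL18}.

Reducing $\varepsilon$ in part (i) enlarges the envelope $\Lambda_0$. Part (ii) concerns one fixed controller and one fixed envelope. In that setting, the dependence of the position error on $\eta_1$ and $\eta_2$ cannot be improved. Below, a causal controller is any deterministic rule whose flights agree up to a given time whenever the disturbances do. It may know the coupling and the past gust exactly.

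\begin{prop}\label{prop:2}
Let $x_d=0$, $b_{1d}=e_1$, $D_1+5f_0\leq mg$, and $\Lambda\geq mg$. There is $c>0$ such that the following holds when $\rho=\eta_1+\sqrt{\eta_2}>0$ is sufficiently small. For every causal controller, there is a disturbance satisfying Assumptions~\ref{as:1} and~\ref{as:2} with $\delta=0$ for which the flight violates
\begin{gather}
\norm{e_x}\leq c\rho^{s+2},\qquad\max\{|f|,\norm{\Omega},\norm{M}\}\leq\Lambda\label{eqn:good}
\end{gather}
somewhere in each interval $[l,l+1]$, $l=0,1,\ldots$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Finally, both phenomena occur in the aerodynamic model itself.

\begin{prop}\label{prop:3}
Consider the model of Section~\ref{sec:wind}.

(i) Fix a controller from Proposition~\ref{prop:1}, with commands satisfying \refeqn{margin}, and a compact set of initial states. Suppose that all inputs within the resulting bounds have positive nominal thrusts, which holds if $d_h$ and $C_{TQ}$ are large enough. Let $v_w(t,x)$ be smooth and bounded along with each derivative, and let $\inf_t\norm{\dot x_d-v_w(t,x_d)}>0$. If $C_d$, $C_\alpha$ and $1/V_t$ are sufficiently small, then $e_R,e_\Omega\rightarrow0$ and
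\begin{gather}
\limsup\norm{e_x}\leq C(C_\alpha+1/V_t)^{(s+2)/2}.
\end{gather}

(ii) Let $d_v<0$ and $C_d,v_0,\Lambda>0$. Let $\beta\geq0$ be a nonzero smooth function with compact support in $(0,1)$. For each sufficiently small $C_\alpha>0$, there are $\varepsilon_0>0$ and $T\geq1$ with the following property. For every causal controller, there is a wind
\begin{gather*}
v_w=\big(v_0+\textstyle\sum_l\epsilon_l\beta(t-lT)\big)e_1,\qquad\epsilon_l\in\{0,1\},
\end{gather*}
for which the flight violates
\begin{gather}
\begin{gathered}
\norm{x}+|e_3^T\Omega|\leq\varepsilon_0,\qquad 0\leq T_j\leq\Lambda,\\
\max\{\norm{v},\norm{\Omega},\norm{\dot\Omega}\}\leq\Lambda
\end{gathered}\label{eqn:good2}
\end{gather}
somewhere in each interval $[lT,(l+1)T]$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:aero}.
\end{proof}

Thus, when the rotors of this model lie above the mass center, the position error and the yaw rate cannot both be made arbitrarily small within a fixed envelope. We do not claim that the exponent in part (i) is the best one for this particular model.

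\appendix

\subsection{Identities and Choice of Kernel}\label{app:id}

Three elementary properties of H\"older norms are used. Let $r\in(0,s]$ be a non-integer.

(H1) If $\norm{g}_r\leq L'$, then $\norm{p(t,g(t))}_r\leq C\norm{p}_s$, with $C$ depending on $L'$. This is the chain rule.

(H2) Let $\norm{p}_s\leq L'$, and let $p(\omega,\cdot)$ be a $\kappa$-contraction of $\Ree^3$, or of a closed ball, into itself. Then its fixed point $a(\omega)$ satisfies $\norm{a}_s\leq C(L',\kappa,s)$. This follows by induction from $Da=(I-\partial_ap)^{-1}\partial_\omega p$.

(H3) If a kernel $N$ is supported in $[0,3\ell]$ and its moments of orders $1,\ldots,\lfloor r\rfloor$ vanish, then Taylor's theorem gives
\begin{gather*}
\norm{N*g-g\textstyle\int N}\leq C\ell^r\norm{g}_r\textstyle\int|N|.
\end{gather*}

By \refeqn{moments}, (H3) applies to $K_n$, $G_n$ and $A_n$ with $\ell=h_n$, and $\int G_n=1$, $\int A_n=0$. Further, $\int|G_n|=g_K$ and
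\begin{gather}
\textstyle\int|A_n|+\int|S_n|\leq C,\qquad\int|U_n^{(j)}|\leq Ch_n^{2-j}\label{eqn:L1}
\end{gather}
for $j=0,1$. These constants do not depend on $\lambda$.

To obtain \refeqn{gK}, we show that $g_K$ can be made arbitrarily close to one. Take a nonnegative smooth bump of integral one supported very near zero. Its higher moments are small. Cancel them with fixed smooth functions, compactly supported in $(0,1)$, that are dual to the monomials $1,t,\ldots,t^{\lfloor s\rfloor}$. This gives $K^0$ satisfying \refeqn{moments}, with $\int|K^0|$ as close to one as desired.

For $\epsilon\in(0,1)$, let $K^{[i]}$ be the dilation of $K^0$ with integral one and width $\epsilon^{N-i}$, and put $K=N^{-1}\sum_{i=1}^NK^{[i]}$. Expand $3K^{*2}-2K^{*3}$. The terms with a repeated index have total $L^1$ norm $O(1/N)$. As $\epsilon\rightarrow0$, a convolution with distinct indices differs from its widest factor by $o(1)$ in $L^1$, because the other factors are approximate identities at that width. After this replacement, the coefficient of $K^{[i]}$ is
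\begin{gather*}
\frac{6(i-1)}{N^2}-\frac{6(i-1)(i-2)}{N^3}\geq0,
\end{gather*}
and the coefficients sum to $1+O(1/N)$. Hence $g_K\leq\int|K^0|+O(1/N)+o(1)$, as required.

\subsection{Network Error Dynamics}

The first lemma holds for any bounded input to a network.

\begin{lem}\label{lem:1}
Let $d$ be measurable, zero for $t<0$, and bounded by $D$. Then $y(0)=\dot y(0)=0$, $\ddot y=d-\bar d$ almost everywhere, and
\begin{gather}
y=\textstyle\sum_{n\geq0}U_n*((1-W_n)z_n).\label{eqn:yseries}
\end{gather}
For $j=0,1$ and a constant $C$ depending only on $K$,
\begin{gather}
\norm{y^{(j)}}\leq CDh^{2-j},\qquad\norm{\bar d}\leq g_KD+CBh^r.\label{eqn:open}
\end{gather}
Moreover, $\norm{\bar d}_r$ is bounded in terms of $D$ and the network parameters.
\end{lem}

\begin{proof}
Differentiating \refeqn{y} twice gives $\ddot y=d-\bar d$. From \refeqn{tele}, $H_n-H_{n+1}=U_n*A_n$. Since $H_n*d$ and its derivative tend uniformly to zero, \refeqn{yseries} follows. The bounds \refeqn{open} follow from \refeqn{L1}, with $\norm{z_n}\leq CD$ and $\norm{W_nz_n}\leq a_n$.

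The term $G_0*d$ has bounded derivatives of every order. The $j$-th derivative of $S_n*(W_nz_n)$ is at most $C_j\lambda^jBh_n^{r-j}$, which is summable for $j\leq k=\lfloor r\rfloor$. Over a time step $\ell$, the increment of the $k$-th derivative of the sum is at most a constant times
\begin{gather*}
\textstyle\sum_{h_n\leq\ell}h_n^{r-k}+\ell\sum_{h_n>\ell}h_n^{r-k-1}=O(\ell^{r-k}),
\end{gather*}
because $0<r-k<1$.
\end{proof}

As the network is causal, these bounds hold up to any time until which $\norm{d}\leq D$. The next lemma treats the network in feedback. The comparison signal $d^*$ in it may depend on the flight in any way.

\begin{lem}\label{lem:2}
Given $L_0,L_1\geq1$, there are $\lambda,B,C$ such that the following holds for all sufficiently small $h$. Let $d$ be bounded, let $\norm{d^*}_r\leq L_0$ on some half-line, and let $\nu>0$. Suppose that for all large $t$,
\begin{gather}
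\norm{d-d^*}\leq\kappa\norm{\bar d-d^*}+L_1(\norm{y}+\norm{\dot y})+\nu.\label{eqn:loop}
\end{gather}
Then, for $j=0,1$,
\begin{gather}
\limsup\,(\norm{d-d^*}+\norm{\bar d-d^*})\leq C\nu,\label{eqn:c1}\\
\limsup\norm{y^{(j)}}\leq C\nu^{(r+2-j)/r}.\label{eqn:c2}
\end{gather}
\end{lem}

\begin{proof}
Fix $\bar\kappa\in(\kappa g_K,1)$, and take $B\geq L_0$. In this proof, $C$ depends only on $K,r,\bar\kappa$, and $t$ is large. Let $\E=\norm{d-d^*}$, and let $\bar\E(t)$ be its supremum on $[t-3h,t]$. By (H3), for every $k$,
\begin{gather}
\norm{G_k*d-d^*}\leq g_K\bar\E+CL_0h_k^r,\label{eqn:Gk}\\
\sup_{[t-h,t]}\norm{z_k}\leq C(\bar\E(t)+L_0h_k^r).\label{eqn:zk}
\end{gather}

Call a unit \emph{settled} if its weight equals one for all large $t$. Suppose that all units $k<n$ are settled, which is vacuous for $n=0$. By \refeqn{tele},
\begin{gather}
\bar d=G_n*d+\textstyle\sum_{k\geq n}S_k*(W_kz_k).\label{eqn:dbarn}
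\end{gather}
Since $\sum_{k\geq n}a_k\leq2a_n$, \refeqn{yseries} and \refeqn{Gk}--\refeqn{dbarn} give
\begin{gather}
\norm{\bar d-d^*}\leq g_K\bar\E+Ca_n,\label{eqn:b1}\\
\norm{y^{(j)}}\leq Ch_n^{2-j}(\bar\E+L_0h_n^r).\label{eqn:b2}
\end{gather}
Choose $h$ so small that $\kappa g_K+Ch(1+L_1)\leq\bar\kappa$. Then \refeqn{loop} yields $\E\leq\bar\kappa\bar\E+C(a_n+\nu)$. As $\E$ is bounded,
\begin{gather}
\limsup\E\leq C(a_n+\nu).\label{eqn:coarse}
\end{gather}

A better estimate holds if $W_n$ is $1$-Lipschitz on $[t-h,t]$. In that case, $S_n*(W_nz_n)$ differs from $W_n(t)(G_{n+1}-G_n)*d$ by at most $Ch\sup_{[t-h,t]}\norm{z_n}$. Up to this error and a tail bounded by $Ca_{n+1}$, \refeqn{dbarn} is a convex combination of $G_n*d$ and $G_{n+1}*d$. Therefore
\begin{gather*}
\norm{\bar d-d^*}\leq(g_K+Ch)\bar\E+C(L_0h_n^r+a_{n+1}),
\end{gather*}
and \refeqn{loop} with \refeqn{b2} gives
\begin{gather}
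\E\leq\bar\kappa\bar\E+C(L_0h_n^r+a_{n+1}+\nu).\label{eqn:fine}
\end{gather}

We claim that unit $n$ is settled if $\nu\leq ca_n$, for a small constant $c\leq1$. Otherwise it has arbitrarily late resets. Let $t_1$ be one so late that $\E\leq Ca_n$ from $t_1-3h$ onward, which is possible by \refeqn{coarse}. Let $t_2$ be the first reset in $[t_1+1,\infty)$. By \refeqn{W}, $W_n$ vanishes on $[t_1,t_1+1]$ and is $1$-Lipschitz on $[t_1,t_2)$. So \refeqn{fine} holds on $[t_1+h,t_2)$. Iterating it $\lfloor1/(3h)\rfloor\geq1/(6h)$ times shows that, on $[t_2-2h,t_2)$,
\begin{gather*}
\E\leq C(\bar\kappa^{1/(6h)}a_n+L_0h_n^r+a_{n+1}+\nu).
\end{gather*}
As $A_n$ is supported in $(0,2h)$, it follows that
\begin{gather*}
\norm{z_n(t_2)}\leq C(\bar\kappa^{1/(6h)}+L_0/B+\lambda^{-r}+c)\,a_n.
\end{gather*}
Take $B,\lambda$ large and $c,h$ small, independently of $n$. The right side is then less than $a_n$. This contradicts the choice of $t_2$, and proves the claim.

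Let $n$ be the first index with $ca_n<\nu$. By induction, all earlier units are settled. Now $a_n\leq\nu/c$ and $h_n\leq(\nu/c)^{1/r}$, so \refeqn{b1}--\refeqn{coarse} imply \refeqn{c1} and \refeqn{c2}.
\end{proof}

\subsection{Position Error Dynamics}\label{app:pos}

Here we prove part (i) of Proposition~\ref{prop:1}. The position network is fixed first, by Lemma~\ref{lem:2}, with the constants $L_0,L_1$ found in Appendix~\ref{app:main}. They depend only on $m,s,L,\kappa,f_0$. The attitude network is fixed next, with the constants found in Appendix~\ref{app:att}. They depend on the position network, but not on the attitude network. Lemma~\ref{lem:2} allows the two time scales $h_x,h_R$ to be as small as needed. We require that the term $CBh^r$ of \refeqn{open} is at most $f_0$ for the first network, and at most one for the second.

Lemma~\ref{lem:1}, \refeqn{zeta}, \refeqn{F} and \refeqn{evdot}--\refeqn{xiddot} give
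\begin{gather}
m\ddot\zeta_1=-k_x\sat(\zeta_1)-k_v\sat(\dot\zeta_1)+F-fR_ce_3,\label{eqn:zeta1}\\
\ddot\zeta_2=-k_R\zeta_2-k_\Omega\dot\zeta_2.
\end{gather}
Since $\zeta_2(0)=\dot\zeta_2(0)=0$, we have $\zeta_2\equiv0$, that is,
\begin{gather}
\xi=-J^{-1}y_2.\label{eqn:xi}
\end{gather}
On a bounded time interval, finitely many units are active, and the kernels in \refeqn{dbar} vanish near zero. So $\bar d_1,\bar d_2$ are smooth, and they are determined by the past for a fixed short time ahead. On such steps the closed loop is an ordinary differential equation of Carath\'eodory type. Thus local solutions exist, with continuous inputs.

Let $\bar f=\sup\norm{F_d}+D_1+5f_0$ and $\xi_0=\min\{1,f_0/\bar f\}$. Consider the maximal interval, starting at zero, on which
\begin{gather}
\norm{\xi}<\xi_0,\quad f<\bar f,\quad\norm{F\times b_{1d}}>f_0/2.\label{eqn:boot}
\end{gather}
There, \refeqn{d} gives $\norm{d_1}\leq D_1+f_0$ and $\norm{d_2}\leq CD_2$. By \refeqn{gK} and \refeqn{open}, $\norm{\bar d_1}\leq D_1+3f_0$. Hence
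\begin{gather}
\norm{F-F_d}\leq D_1+4f_0.\label{eqn:Fball}
\end{gather}
With \refeqn{margin}, this gives $\norm{F\times b_{1d}}\geq f_0$ and $f_0\leq f\leq\bar f-f_0$. For small $h_R$, \refeqn{open} and \refeqn{xi} give $\norm{\xi}\leq\xi_0/2$ and $\norm{\dot\xi}\leq1$. So the boundary of \refeqn{boot} is never approached.

The forcing $F-fR_ce_3$ in \refeqn{zeta1} is bounded by $2\bar f$, and it vanishes for $t\geq1$. From then on, the proper function
\begin{gather*}
\mathcal{V}=\tfrac12m\norm{\dot\zeta_1}^2+k_x\sqrt{1+\norm{\zeta_1}^2}
\end{gather*}
satisfies $\dot{\mathcal{V}}=-k_v\dot\zeta_1^T\sat(\dot\zeta_1)\leq0$. Thus $\zeta_1,\dot\zeta_1,\ddot\zeta_1$ are bounded. Since $\norm{\bar d_1}_s$ is bounded, \refeqn{F}, \refeqn{f} and \refeqn{zeta1} bound $\dot F$, $\Omega_c$, $\dddot\zeta_1$, $\ddot F$ and $\dot\Omega_c$ in this order. Then the state and $M$ are bounded, with the stated uniformity, and the solution extends to all $t\geq0$.

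By LaSalle's principle, $(\zeta_1,\dot\zeta_1)\rightarrow0$. All higher derivatives tend to zero as well, since \refeqn{zeta1} is smooth and autonomous for $t\geq1$. From \refeqn{zeta}, \refeqn{open} and \refeqn{xi}, the left side of \refeqn{uub} is at most $C(h_x+h_R)$, where $C$ does not depend on the network parameters. This proves \refeqn{uub} for small $h_x,h_R$.

Put $M_0=J\dot\Omega_c+\Omega_c\times J\Omega_c$. By Lemma~\ref{lem:1} and (H1), on some half-line,
\begin{gather}
\begin{gathered}
\norm{f}_s+\norm{R_c}_s+\norm{\Omega_c}_{s-1}+\norm{M_0}_{s-2}\leq C_1,\\
\norm{v}+\norm{\dot v}+\norm{\bar d_2}\leq C_1.
\end{gathered}\label{eqn:apriori}
\end{gather}
Here $C_1$ depends on the position network. It does not depend on the attitude network, the disturbances or the initial state. With \refeqn{M}, this proves \refeqn{env}.

\subsection{Attitude Error Dynamics}\label{app:att}

From now on, Assumption~\ref{as:2} holds. We may take $\delta\leq1$, since part (ii) otherwise follows from the bounds above. By (H2), the equation
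\begin{gather*}
\Theta=\varphi_2(X,\Omega,M'+\Theta)
\end{gather*}
defines $\Theta(X,\Omega,M')$, and $\norm{\Theta}_s$ is bounded in terms of $L,\kappa,s$. Set
\begin{gather*}
d_2^*=\Theta(t,x,v,R_c,f,\Omega_c,M_0).
\end{gather*}
Since $\Theta$ is bounded and Lipschitz, \refeqn{apriori} gives $\norm{d_2^*}_r\leq L_0$ on a half-line, for $r=\min\{s-2,1/2\}$.

As $\zeta_2=0$, both $\Omega$ and $M$ are smooth functions of $(\xi,\dot\xi,\Omega_c,\dot\Omega_c,\bar d_2)$. At $\x```
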